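# Submodular Coverage and the Distribution of Distances in a Summary

Claude

*Autonomous unpublished manuscript*

## Abstract

The min and sum dispersion functions of (Dasgupta et al., 2013) are two statistics of one object, the sorted list of pairwise distances in a summary. We ask whether the entire list can be optimized along with a monotone submodular coverage function. For $k$-element summaries in a metric space, under any matroid constraint, we show that it can, up to a shift in rank. Given jointly attainable targets for the coverage and for all entries of the list, a randomized polynomial-time algorithm attains $1-1/e-\varepsilon$ of the coverage target and half of every distance target, with the $i$th target met by rank $(1+\varepsilon)i+O_\varepsilon(k)$. Both constants are optimal unless RP = NP.

With the same shift, we obtain a $(1/2-\varepsilon)$-approximation for coverage plus any non-negatively weighted sum of the sorted distances. If rank $i$ may move by only $k^{-\eta}(i+k)$, for a fixed $\eta>0$, every constant factor is NP-hard. The shift can be removed under a cardinality constraint when the weights are non-increasing and the positive ones have polynomially bounded ratio.

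## 1 Introduction

An extractive summary should cover its source without repeating itself. Coverage is commonly modeled by a monotone submodular function (Lin and Bilmes, 2011). To model non-redundancy, Dasgupta et al. (2013) add a *dispersion* function of the distances between the chosen sentences. Two of their three dispersion functions are the smallest distance and the sum of all distances, which they present as the ends of a range.

Each end has a weakness. One near-duplicate pair ruins the minimum, however varied the other sentences are. The sum can be large for a summary made of two distant groups of near-duplicates. Statisticians respond to such problems with medians and trimmed means. One may also want several conditions together, for instance that 90% of the pairs are moderately far apart and 30% are very far apart. All of these are properties of the *distribution* of distances in the summary. Can this distribution be controlled as a whole, and how much coverage does that cost?

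We show that, up to a shift in rank, it costs essentially no coverage beyond what is lost in maximizing coverage alone. Suppose some summary of $k$ sentences has coverage at least $G$, and its $i$th smallest distance is at least $a_i$ for every $i$. From these numbers we compute, with high probability, a single summary with coverage at least $(1-1/e-\varepsilon)G$ in which, for every $i$, at most $(1+\varepsilon)i+O_\varepsilon(k)$ pairs are closer than $a_i/2$. There are $\binom k2$ pairs, so for large $k$ each quantile moves only slightly. The result holds in every metric and under every matroid constraint.

The main difficulty is that the number of close pairs is a non-convex quadratic function of the selection. We give a linear program whose value lies between this quadratic at radius $r/2$ and at radius $r$. Since the program is linear, we can impose it at many radii together and maximize coverage over the resulting polytope.

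We then consider objectives that add coverage to a weighted sum of the sorted distances. For all non-negative weights we obtain a $(1/2-\varepsilon)$-approximation with the shift, and we show that a polynomially smaller shift makes every constant factor NP-hard. Under a cardinality constraint, we remove the shift for non-increasing weights of polynomially bounded ratio. These include the sum of the $m$ smallest distances for every $m$.

## 2 Related Work

Without coverage, the min and sum measures both have $1/2$-approximations (Ravi et al., 1994; Birnbaum and Goldman, 2009). With coverage, Borodin et al. (2012) obtain $1/2$ for the sum under any matroid constraint. Better ratios for the sum are known in quasi-polynomial time under a cardinality constraint (Abboud et al., 2022) and for distances of negative type (Cevallos et al., 2017). For the minimum, Dasgupta et al. (2013) obtain $1/4$, and Fahrbach et al. (2024) obtain $1/2-\varepsilon$ for summaries of size at most $k$. Each of these results concerns one fixed statistic. We know of no published guarantee that combines coverage with the whole distance distribution.

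Our closest technical predecessor is the ball LP for fair max-min diversification (Addanki et al., 2022; Mestre et al., 2026). It is the case of our program in which no close pair is allowed. Cevallos et al. (2016) give a convex relaxation for the sum measure, which requires negative type.

Weighted sums of sorted costs are well studied in clustering (Chakrabarty and Swamy, 2018; Aouad and Segev, 2019). We borrow the enumeration of rounded thresholds from that literature.

## 3 Framework

We first define the objective and the shift, and then give the algorithm and its analysis.

### 3.1 Preliminaries

Let $U$ be a set of $n$ sentences with a metric $d$. Let $g:2^U\to\mathbb R_{\ge0}$ be monotone and submodular, and given by a value oracle. A *summary* is a base of a matroid of rank $k\ge2$ on $U$, given by an independence oracle. Under a *cardinality constraint*, every $k$-set is a summary. Numerical inputs are rationals written in binary.

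Put $M=\binom k2$, and let $d_1(S)\le\dots\le d_M(S)$ be the pairwise distances in a summary $S$. Let $N_r(S)$ count its pairs at distance less than $r$. Then

$$d_i(S)\ge r\iff N_r(S)<i. \tag{1}$$

For weights $w_1,\dots,w_M\ge0$, define the *ordered dispersion* and the objective by

$$h_w(S)=\sum_{i=1}^M w_i\,d_i(S),\qquad f(S)=g(S)+h_w(S).$$

The weights $(\delta,0,\dots,0)$ and $(\delta,\dots,\delta)$ give the min and sum objectives of (Dasgupta et al., 2013). Their spanning tree measure is not determined by the sorted distances, and we do not treat it.

For $0<\varepsilon\le1/10$, put $\beta=\varepsilon/10$ and $p=\log_{1+\beta}(2/\beta^4)$. Thus $p>100$ and $p=O(\varepsilon^{-1}\log\varepsilon^{-1})$. Define the *shift* and the shifted dispersion by

$$\sigma(i)=\min\{M,\lceil(1+\varepsilon)i+5pk\rceil\},\qquad h_w^\sigma(S)=\sum_i w_i\,d_{\sigma(i)}(S).$$

Guarantees involving $\sigma$ are informative when $k$ is large compared with $p$. We have not optimized the constants.

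We use two known procedures. Let $\hat g:2^U\to[0,G]$ be monotone and submodular. For $x\in[0,1]^U$, let $F(x)$ be its expected value on a set containing each $u$ independently with probability $x_u$.

(i) *Continuous greedy* (Calinescu et al., 2011; see also Chekuri et al., 2010). Let $P\subseteq[0,1]^U$ be a non-empty polytope over which linear functions can be maximized in polynomial time. In time polynomial in the input size and $1/\beta$, one can find a random $x\in P$ with $\mathbb E F(x)\ge(1-1/e)\hat g(O)-\beta G$ for every set $O$ with $\mathbf 1_O\in P$.

(ii) *Swap rounding* (Chekuri et al., 2010). Given $x$ in the base polytope of a matroid, one can sample in polynomial time a base $S$ such that $\Pr[u\in S]=x_u$, $\ \mathbb E\hat g(S)\ge F(x)$, and

$$\Pr[A\subseteq S]\le\prod_{u\in A}x_u\quad\text{for every }A\subseteq U. \tag{2}$$

### 3.2 Algorithm

For $r>0$ and $b\ge0$, call $x\in[0,1]^U$ *$(r,b)$-spread* if there are numbers $y_{uj}\ge0$, for $u\in U$ and $1\le j\le k$, such that

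$$\sum_j y_{uj}=x_u\quad\text{for all }u\in U, \tag{3}$$

$$\sum_{u:\,d(u,v)<r/2}\ \sum_j\frac{y_{uj}}{j}\le1\quad\text{for all }v\in U, \tag{4}$$

$$\sum_{u,j}j\,y_{uj}\le k+2b. \tag{5}$$

The variable $y_{uj}$ stands for the event that $u$ is chosen and has $j$ chosen sentences, itself included, at distance less than $r$. Such a sentence pays $j$ in (5) and occupies a $1/j$ share of each ball containing it in (4).

We group the ranks into blocks. Let $b_\ell=k(1+\beta)^\ell$, and let $L\ge1$ be least with $b_{L-1}\ge M$. Then $L=O(\varepsilon^{-1}\log k)$. Block $I_0$ contains the ranks $i\le b_0$. For $0<\ell<L$, block $I_\ell$ contains the ranks in $(b_{\ell-1},b_\ell]$. Hence

$$i\le b_\ell\le(1+\beta)i+k\quad\text{for }i\in I_\ell. \tag{6}$$

Given non-negative targets $G,a_1,\dots,a_M$, let $r_\ell=\max_{i\in I_\ell}a_i$, where an empty maximum is $0$. For distinct $s,t\in U$, let $P(s,t)$ consist of the points $x$ of the base polytope that have $x_s=x_t=1$ and are $(r_\ell,b_\ell)$-spread whenever $r_\ell>0$. We have added polynomially many variables and constraints to the base polytope, so the ellipsoid method optimizes linear functions over $P(s,t)$ in polynomial time.

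> **Algorithm 1** Matching the targets $G,a_1,\dots,a_M$.
>
> Set $\hat g=\min(g,G)$. For each pair $\{s,t\}$ with $d(s,t)\ge\max_i a_i$ and $P(s,t)\ne\emptyset$, repeat the following $\lceil n/\beta\rceil$ times.
>
> 1. Find $x\in P(s,t)$ by continuous greedy on $\hat g$.
> 2. Obtain $S$ from $x$ by swap rounding.
> 3. Return $S$ if $g(S)\ge(1-1/e-\varepsilon)G$ and $d_{\sigma(i)}(S)\ge r_\ell/2$ for all $\ell$ and all $i\in I_\ell$.
>
> If nothing is returned, report failure.

### 3.3 Analysis

We begin by showing that the program admits every summary with few pairs closer than $r$, and that each of its solutions has few pairs closer than $r/2$. The first part uses the weights from the Caro–Wei bound for independent sets. The second is a form of the Schur test.

**Lemma 1.** *(i) If $O$ is a summary with $N_r(O)\le b$, then $\mathbf 1_O$ is $(r,b)$-spread.*

*(ii) If $x$ is $(r,b)$-spread, then $\sum x_ux_v\le b+k/2$, where the sum is over unordered pairs of distinct sentences with $d(u,v)<r/2$.*

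*Proof.* For (i), let $j(u)=|\{o\in O:d(u,o)<r\}|$ for $u\in O$. Set $y_{u,j(u)}=1$ and all other variables to zero. Then (3) holds, and (5) holds because $\sum_{u\in O}j(u)=k+2N_r(O)$. Fix $v\in U$ and let $A=\{u\in O:d(u,v)<r/2\}$. Any two members of $A$ are at distance less than $r$, so $j(u)\ge|A|$ for all $u\in A$. This gives (4).

For (ii), let the sums range over all ordered pairs with $d(u,v)<r/2$, including $u=v$. Using $1\le\frac12(j/j'+j'/j)$ and then symmetry,

$$
\begin{aligned}
\sum_{u,v}x_ux_v
&\le\sum_{u,v}\sum_{j,j'}y_{uj}\,y_{vj'}\cdot\frac12\Big(\frac j{j'}+\frac{j'}j\Big)\\
&=\sum_{u,j}j\,y_{uj}\sum_{v:\,d(u,v)<r/2}\ \sum_{j'}\frac{y_{vj'}}{j'}\ \le\ k+2b.
\end{aligned}
$$

The last step uses (4) and (5). Drop the diagonal terms and divide by two. □

Next we show that rounding rarely creates many more close pairs. We use the moment method for subgraph counts (Janson et al., 2004), which needs only (2) in place of independence.

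**Lemma 2.** *Let $S$ be obtained from $x$ by swap rounding. Let $E$ be a set of pairs with $\sum_{\{u,v\}\in E}x_ux_v\le\mu$, and let $N$ count the pairs of $E$ contained in $S$. For every integer $q\ge1$,*

$$\Pr[N\ge(1+\beta)(\mu+4qk)]\le(1+\beta)^{-q}.$$

*Proof.* By Markov's inequality, it suffices to show that $\mathbb E N^q\le(\mu+4qk)^q$. If $q>k$, this follows from $N\le M$. Otherwise, write $x^A=\prod_{u\in A}x_u$. By (2),

$$\mathbb E N^q\le\sum_{e_1,\dots,e_q\in E}x^{e_1\cup\dots\cup e_q}.$$

Let $A$ be any set of at most $2q$ sentences. Separate the pairs of $E$ by whether they have zero, one or two ends in $A$. Since $\sum_u x_u=k$,

$$\sum_{e\in E}x^{e\setminus A}\le\mu+|A|k+\binom{|A|}2\le\mu+4qk.$$

Now sum over $e_q,e_{q-1},\dots,e_1$ in turn, each time taking $A$ to be the union of the preceding pairs. □

The two lemmas yield our main result.

**Theorem 3.** *Suppose some summary $O$ has $g(O)\ge G$ and $d_i(O)\ge a_i$ for all $i$. With probability at least $1-e^{-n}$, Algorithm 1 returns a summary $S$ with*

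$$g(S)\ge(1-1/e-\varepsilon)G\qquad\text{and}\qquad d_{\sigma(i)}(S)\ge a_i/2\ \text{ for all }i.$$

*The running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* Any returned summary has these properties, and the time bound follows from Section 3.2. It suffices to show that one trial succeeds with probability at least $\beta$ when $\{s,t\}$ is a farthest pair of $O$.

By (1) and (6), $N_{r_\ell}(O)\le b_\ell$ for every $\ell$. Lemma 1(i) therefore gives $\mathbf 1_O\in P(s,t)$. The function $\hat g$ is monotone and submodular with $\hat g(O)=G$, so

$$\mathbb E\hat g(S)\ge(1-1/e-\beta)G. \tag{7}$$

Condition on $x$. For each $\ell$ with $r_\ell>0$, apply Lemma 2 to the pairs closer than $r_\ell/2$. By Lemma 1(ii) we may take $\mu=b_\ell+k/2$. Take

$$q_\ell=\lceil p+\beta(1+\beta)^\ell\rceil\ \ge\ p+\beta^2(\ell+1).$$

The exceptional events have total probability at most

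$$\frac{\beta^4}2\sum_{\ell\ge0}(1+\beta)^{-\beta^2(\ell+1)}\le\frac{\beta^4}{2\beta^2\ln(1+\beta)}\le\beta.$$

Call the trial *good* if none of them occurs. We have $q_\ell k\le(p+1)k+\beta b_\ell$. So in a good trial, (6) gives, for every $i\in I_\ell$,

$$
\begin{aligned}
N_{r_\ell/2}(S)&<(1+\beta)\big((1+4\beta)b_\ell+(4p+5)k\big)\\
&\le(1+\beta)^2(1+4\beta)\,i+(1+\beta)(4p+7)k\\
&\le(1+\varepsilon)i+5pk.
\end{aligned}
$$

This also holds when $r_\ell=0$. If $\sigma(i)<M$, then (1) gives $d_{\sigma(i)}(S)\ge r_\ell/2$. If $\sigma(i)=M$, the same inequality holds because $s,t\in S$. Thus every good trial passes the distance test, which settles the case $G=0$.

For $G>0$, let $Z=\hat g(S)$ in a good trial and $Z=0$ otherwise. Then $0\le Z\le G$, and (7) gives $\mathbb E Z\ge(1-1/e-2\beta)G$. Hence $Z\ge(1-1/e-3\beta)G>0$ with probability at least $\beta$. In that event both tests are passed. □

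To optimize $f$, we enumerate a small family of targets.

**Theorem 4.** *Fix $\varepsilon$. Given any weights $w\ge0$, a randomized polynomial-time algorithm produces a list of summaries with the following property. For each summary $O$, with probability at least $1-e^{-n}$, some listed $S$ satisfies*

$$g(S)\ge(1-1/e-2\varepsilon)\,g(O)\qquad\text{and}\qquad h_w^\sigma(S)\ge\tfrac{1-\varepsilon}2\,h_w(O).$$

*In particular, with this probability, the listed summary maximizing $g+h_w^\sigma$ has $g(S)+h^\sigma_w(S)\ge(1/2-\varepsilon)\max_O f(O)$.*

*Proof.* If $u\in O$ has the largest singleton value, then $g(\{u\})\le g(O)\le k\,g(\{u\})$. We try all values $G=g(\{u\})(1+\varepsilon)^j$ with $u\in U$ and $0\le j\le\log_{1+\varepsilon}k$. One of them satisfies $g(O)/(1+\varepsilon)\le G\le g(O)$.

Let $W_\ell=\sum_{i\in I_\ell}w_i$ and $D_\ell=\max_{i\in I_\ell}d_i(O)$, and put $H=\sum_\ell W_\ell D_\ell\ge h_w(O)$. If $H=0$, zero distance targets suffice. Otherwise, the largest term $T$ of $H$ has at most $Ln^2$ possible values, and some $\hat H\in\{T,2T,\dots,LT\}$ satisfies $\hat H\le H<2\hat H$.

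Put $\theta=\varepsilon\hat H/L$ and $z_\ell=\lfloor W_\ell D_\ell/\theta\rfloor$. Since $\sum_\ell z_\ell\le2L/\varepsilon$, the number of possible vectors $z$ is at most

$$\binom{L+\lfloor2L/\varepsilon\rfloor}{L}\le\big(e(1+2/\varepsilon)\big)^L=k^{O(\varepsilon^{-1}\log\varepsilon^{-1})}.$$

Run Algorithm 1 for every choice of $G$, $\hat H$ and $z$. In each block with $W_\ell>0$, give the last rank the target $r_\ell=z_\ell\theta/W_\ell$. All other distance targets are zero.

For the correct choice, $O$ meets the targets and Theorem 3 applies. The coverage bound follows from the choice of $G$. The test in step 3 gives

$$2h_w^\sigma(S)\ge\sum_\ell W_\ell r_\ell\ge H-L\theta\ge(1-\varepsilon)H.$$

The last assertion follows because $1-1/e-2\varepsilon\ge1/2-\varepsilon$ for $\varepsilon\le1/10$. □

### 3.4 A universal list of summaries

If we accept an additive error in the quantiles, the candidates can be computed before the dispersion function is chosen.

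**Corollary 5.** *Fix $\varepsilon$. In polynomial time one can compute a list of $n^{O(1/\varepsilon)}$ summaries such that, with high probability, every summary $O$ has a listed $S$ with $g(S)\ge(1-1/e-2\varepsilon)g(O)$ and*

$$\frac{N_{r/2}(S)}M\le\frac{N_r(O)}M+2\varepsilon+O(p/k)\quad\text{for all }r>0.$$

*Proof.* At most $1/\varepsilon$ ranks are multiples of $\lceil\varepsilon M\rceil$. Enumerate their targets among the distances in $U$, set the other distance targets to zero, and enumerate $G$ as above. By a union bound, with high probability Algorithm 1 succeeds on all attainable choices.

Let $S$ be the output for the choice matching $O$. Given $r$, let $i$ be the least multiple of $\lceil\varepsilon M\rceil$ exceeding $N_r(O)$, so that $i\le N_r(O)+\varepsilon M+1$. If $i>M$, the claim is trivial. Otherwise $a_i=d_i(O)\ge r$, and hence $N_{r/2}(S)<\sigma(i)\le i+\varepsilon M+5pk+1$. □

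## 4 Using the Framework

### 4.1 The median distance

Dasgupta et al. (2013) use a term in the objective to discourage taking several sentences from one comment. The rule "$k$ sentences, at most one per comment" defines a matroid, so Theorem 3 can enforce it exactly.

Suppose dispersion is measured by the median distance. Only $G$ and one distance target need to be enumerated. For $k\ge100$ we may therefore take $\varepsilon=k^{-1/2}$ and still run in polynomial time. For each summary $O$, with high probability one candidate has coverage at least $(1-1/e-2/\sqrt k)\,g(O)$, and its distance at quantile $1/2+O(\log k/\sqrt k)$ is at least half the median distance of $O$. The same argument handles any fixed number of quantiles together.

### 4.2 Non-increasing weights without a shift

The shift matters most at the lowest ranks. Under a cardinality constraint, a greedy algorithm avoids it for weights that favor those ranks.

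Let $\phi$ be a non-decreasing real function. Starting from $S=\emptyset$, the *$\phi$-greedy algorithm* adds, $k$ times, a sentence $u\notin S$ maximizing

$$g(S+u)+\sum_{s\in S}\phi(2d(u,s)).$$

For linear $\phi$ this is the algorithm of (Borodin et al., 2012). Our analysis adapts the nearest-point argument that Grinberg and Petrov (2021) use for ultrametrics.

**Lemma 6.** *For every $k$-set $O$, the output $S$ satisfies*

$$2g(S)+\sum_i\phi(2d_i(S))\ge g(O)+\sum_i\phi(d_i(O)).$$

*Proof.* Let $S_j$ consist of the first $j$ chosen sentences, and put $O_k=O$. For $j=k,\dots,1$, build an injection $\pi:S_{j-1}\to O_j$ as follows. Map each common element to itself. Then map the remaining elements, one at a time, to a nearest unused element of $O_j$. Let $o_j$ be the element left over, and put $O_{j-1}=O_j-o_j$.

By construction, $o_j\notin S_{j-1}$ and $d(s,\pi(s))\le d(s,o_j)$ for all $s\in S_{j-1}$. Hence $d(o_j,\pi(s))\le2d(o_j,s)$. The sentence $o_j$ was available at step $j$. That step therefore increases the sum of $g$ and the terms $\phi(2d)$ over chosen pairs by at least

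$$g(S_{j-1}+o_j)-g(S_{j-1})+\sum_{o\in O_{j-1}}\phi(d(o_j,o)).$$

Sum over $j$. Each pair of $O$ occurs once. By monotonicity and submodularity, the coverage terms total at least $g(S\cup O)-g(S)\ge g(O)-g(S)$. Since $g(\emptyset)\ge0$, the lemma follows. □

**Theorem 7.** *Assume a cardinality constraint. Let $w\ne0$ be non-increasing, and let $\rho$ be the ratio of $w_1$ to the smallest positive weight. A deterministic $(1/2-\varepsilon)$-approximation to $f$ can be found with $n^2(\rho k/\varepsilon)^{O(1/\varepsilon)}$ greedy runs. If $h_w$ is a multiple of the sum of the $m$ smallest distances, $n^2$ runs give a $1/2$-approximation.*

*Proof.* We use the threshold formula of (Ogryczak and Tamir, 2003). For $z_1\le\dots\le z_M$ and any $\tau$,

$$\sum_{i\le m}z_i\ \ge\ \sum_{i\le m}\min(z_i,\tau)\ \ge\ m\tau-\sum_{i=1}^M(\tau-z_i)_+. \tag{8}$$

The second inequality is an equality if $\tau\le z_m$.

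Let $c_m=w_m-w_{m+1}\ge0$, with $w_{M+1}=0$. Given thresholds $\tau_m\le d_m(O)$, take $\phi(t)=-\sum_m c_m(\tau_m-t)_+$. Add $\sum_m c_m m\tau_m$ to both sides of Lemma 6. Applying (8) to the doubled distances of $S$ and to the distances of $O$ gives

$$2f(S)\ge g(O)+\sum_m c_m\sum_{i\le m}\min(d_i(O),\tau_m). \tag{9}$$

If only one $c_m$ is non-zero, try every distance as $\tau_m$. The choice $\tau_m=d_m(O)$ proves the second claim.

In general, round the positive weights down to the form $w_1(1+\varepsilon)^{-j}$, and apply (9) to the rounded weights. Only $K=O(\varepsilon^{-1}\log2\rho)$ of the resulting $c_m$ are non-zero. Let $q$ be the last rank of positive weight, and guess $D=d_q(O)$. Put $J=\lceil\log_{1+\varepsilon}(\rho M/\varepsilon)\rceil$. For $c_m\neq 0$, obtain $\tau_m$ by rounding $d_m(O)$ down to the grid

$$\{0\}\cup\{D(1+\varepsilon)^{-j}:0\le j\le J\}.$$

These thresholds are non-decreasing. There are thus at most $2^{K+J+2}$ possibilities, and we try them all. For the correct one and $i\le m$,

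$$\min(d_i(O),\tau_m)\ge\frac{d_i(O)}{1+\varepsilon}-\frac{\varepsilon D}{\rho M}.$$

Since $\sum_m mc_m\le Mw_1$, the additive errors total at most $\varepsilon Dw_1/\rho=\varepsilon Dw_q\le\varepsilon h_w(O)$. In terms of the original weights,

$$2f(S)\ge g(O)+\big((1+\varepsilon)^{-2}-\varepsilon\big)h_w(O)\ge(1-3\varepsilon)f(O).$$

Return the best run and rescale $\varepsilon$. □

## 5 Lower Bounds

All instances in this section have a cardinality constraint. We use the fact that, for every fixed $\xi>0$, maximum independent set in $n$-vertex graphs is NP-hard to approximate within $n^{1-\xi}$ (Zuckerman, 2007). The hardness results exclude randomized algorithms unless RP = NP.

### 5.1 The two constants

With zero distance targets, the problem in Theorem 3 contains maximum coverage, for which beating $1-1/e$ by a constant is NP-hard (Feige, 1998). The standard reduction for the factor $1/2$ survives a much larger shift than ours.

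**Fact 8.** *Fix $0<\eta<1$. Suppose a metric with distances $1$ and $2$ has $k$ points at mutual distance $2$. It is NP-hard to find $k$ points with at most $k^{2-\eta}$ pairs at distance $1$.*

*Proof.* Given an $n$-vertex graph, put adjacent vertices at distance $1$ and the others at distance $2$. Let $k=\lceil\sqrt n\rceil$. If there is no independent $k$-set, one vertex approximates the maximum independent set within $\sqrt n$. Otherwise, by Turán's theorem, the points found yield an independent set of size at least $k/(1+2k^{1-\eta})\ge k^\eta/3$. Either way we approximate within $3n^{1-\eta/2}$. □

Since $\sigma(1)=O_\varepsilon(k)$, the factor $1/2$ cannot be increased in Theorem 3, 4 or 7.

### 5.2 The shift and the ratio of the weights

Take a graph on $\{1,\dots,m\}$ with edge set $E\ne\emptyset$, and an integer $R\ge1$. Each vertex will correspond to one distance scale.

The universe consists of disjoint *chains*, each a sequence of $2m+2$ points. There are $R$ chains for each edge, and $R|E|$ *spare* chains. A summary omits $R|E|$ points, so

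$$k=R|E|(4m+3)\le2Rm^3.$$

At *level* $\ell\in\{1,\dots,m\}$, the first $2\ell+1$ points of each chain form a cell, and all other points are singleton cells. There are two exceptions. In a chain for the edge $\{a,b\}$ with $a<b$, the initial cell has $2a+2$ points at level $a$ and $2b$ points at level $b$. The initial cells never shrink as $\ell$ grows, so the partitions are nested.

Given $0<t_1<\dots<t_{m+1}$, put two distinct points at distance $t_\ell$ if they first share a cell at level $\ell$, and at distance $t_{m+1}$ if they never do. This is an ultrametric.

Let $n_\ell(S)$ count the pairs of $S$ at distance at most $t_\ell$. With $\psi_\ell(z)=\binom z2-2\ell z$, we have

$$n_\ell(S)=2\ell k+\sum_C\psi_\ell(|S\cap C|),$$

where $C$ ranges over the cells of level $\ell$. Let $\nu_\ell$ be the right side with each summand replaced by the minimum of $\psi_\ell$ on $\{0,\dots,|C|\}$. The *excess* $e_\ell(S)=n_\ell(S)-\nu_\ell$ is a non-negative integer.

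**Lemma 9.** *(i) For every summary $S$, the set $I(S)=\{\ell:e_\ell(S)<R/2\}$ is independent.*

*(ii) For every independent set $I$, some summary has zero excess at all levels in $I$.*

*(iii) For every $\ell$, we have $0\le\nu_\ell<M$ and $\nu_\ell+1+k\le2km$. For $\ell<m$, we have $\nu_{\ell+1}\ge\nu_\ell+R$.*

*Proof.* Since $\psi_\ell(z+1)-\psi_\ell(z)=z-2\ell$, an initial cell contributes no excess exactly when it has $2\ell$ or $2\ell+1$ chosen points. A singleton contributes none exactly when it is chosen.

For (i), consider a chain for the edge $\{a,b\}$ with $a<b$. If its initial cell at level $a$ is entirely chosen, it contributes to $e_a$. Otherwise its initial cell at level $b$ has fewer than $2b$ chosen points and contributes to $e_b$. Thus $e_a(S)+e_b(S)\ge R$.

For (ii), omit the first point of every chain whose edge has its smaller end in $I$. Then omit first points of spare chains until $R|E|$ points are omitted. At a level $\ell\in I$, all singletons are chosen. Initial cells of size $2\ell+2$ lose one point, and those of size $2\ell+1$ lose at most one. Those of size $2\ell$ lose none, because $I$ is independent.

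For (iii), applying (ii) to $\{\ell\}$ shows that $\nu_\ell=n_\ell(S)$ for some summary $S$. A summary meets at least two chains, so $\nu_\ell<M$. Each point shares its cell with at most $2m+1$ others, so $\nu_\ell\le k(2m+1)/2$, which gives the second bound. Finally, let $S$ be the summary built for $\{\ell+1\}$. Between levels $\ell$ and $\ell+1$, the initial cell of each spare chain gains two chosen points. Hence $\nu_{\ell+1}=n_{\ell+1}(S)\ge n_\ell(S)+R\ge\nu_\ell+R$. □

**Theorem 10.** *Fix $\gamma,\eta\in(0,1)$. The following tasks are NP-hard, even for ultrametrics with $g\equiv0$, when weights and distances are written in binary.*

*(i) Given $w\ge0$, find $S$ with $h_w^{\sigma'}(S)\ge\gamma\max_O h_w(O)$, where $\sigma'(i)=\min\{M,\ i+\lfloor k^{-\eta}(i+k)\rfloor\}$.*

*(ii) Given non-increasing $w\ge0$, find $S$ with $h_w(S)\ge\gamma\max_O h_w(O)$.*

*Proof.* Let $\alpha$ be the independence number of the graph.

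For (i), take $R=(9m^4)^{\lceil1/\eta\rceil}$ and $t_\ell=m^{\ell-1}$. Put weight $m^{-\ell}$ on rank $\nu_\ell+1$ for each $\ell$, and zero elsewhere. A level with zero excess contributes at least $1$ to $h_w$. By Lemma 9(ii), the optimum is at least $\alpha$.

By Lemma 9(iii), $\sigma'$ moves rank $\nu_\ell+1$ by an integer that is at most

$$2mk^{1-\eta}\le4m^4R^{1-\eta}<R/2.$$

Write $j=\sigma'(\nu_\ell+1)$. For $\ell<m$ we have $j\le\nu_{\ell+1}\le n_{\ell+1}(S)$, so $d_j(S)\le t_{\ell+1}$. The last inequality is trivial for $\ell=m$. Each level therefore contributes at most $1$ to $h_w^{\sigma'}(S)$. If $e_\ell(S)\ge R/2$, then $j\le n_\ell(S)$, and the level contributes at most $1/m$. Hence $h_w^{\sigma'}(S)\le|I(S)|+1$.

For (ii), take $R=1$, $t_1=1$ and $t_{\ell+1}=t_\ell+m^{\nu_\ell}$. Let $w_i=m^{1-i}-m^{-i}$ for $i<M$, and let $w_M=m^{1-M}$. These weights are non-increasing, and $\sum_{i>N}w_i=m^{-N}$ for $0\le N<M$. Therefore

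$$h_w(S)=\int_0^\infty\sum_{i:\,d_i(S)>t}w_i\,dt=1+\sum_{\ell=1}^m m^{-e_\ell(S)}.$$

The optimum is again at least $\alpha$, and $h_w(S)\le|I(S)|+2$.

Both instances have polynomial size. In both, a solution has $|I(S)|\ge\gamma\alpha-2$. The larger of $I(S)$ and a single vertex is then an independent set of size at least $\gamma\alpha/3$. □

## 6 Conclusions

Up to a shift in rank, one summary can match every attainable target in a list of sorted distances to within a factor of two while keeping $1-1/e-\varepsilon$ of the target coverage. For general weighted sums of these distances some shift is unavoidable. Under a cardinality constraint it can be dropped for non-increasing weights of polynomially bounded ratio, and Theorem 10(ii) shows that the restriction on the ratio cannot simply be omitted.

Our results are theoretical, and we have not evaluated the summaries on text. Two questions remain open. Theorem 10(i) shrinks both terms of the shift together, so it does not settle whether the additive term alone can be reduced. We also do not know whether coverage plus the exact, unshifted median has a $(1/2-\varepsilon)$-approximation.
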